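# A Universal Hierarchy and a Sharp Cluster-Count Bound for Non-Horizontal Cluster Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frameworks such as FOSC and FOSC-X extract flat clusterings from a fixed hierarchy by local, non-horizontal cuts. Their output is optimal within the tree, but may be poor compared with partitions that the tree does not contain. We determine how good a single tree can be when it is built before the objective and the number of clusters are known. Every metric dataset of $n$ observations has a hierarchy, computable in polynomial time, whose local cuts come within a constant factor of the best $k$-clustering using $O(k\log\log n)$ clusters. This holds simultaneously for all $k$ and all symmetric norms of the distances to the centres, including $k$-median, $k$-means and $k$-centre. The bound is sharp. For approximation factor $\alpha$, put $\Lambda=\log(n/k)/\log\alpha$. As $k$, $\alpha$ and $\Lambda$ grow, $(1+o(1))\,k\log_2\Lambda$ clusters are sufficient and, even on the real line, necessary. Horizontal cuts need $\Theta(k\Lambda)$ clusters, so local cuts reduce the overhead exponentially.

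## 1 Introduction

A hierarchy is usually built once and then cut many times, as the analyst tries different objectives and levels of granularity. The FOSC framework [2] replaces the traditional horizontal cut by local cuts, and finds the best one for any local, additive quality measure. FOSC-X, due to Simpson and Campello [1], adds ranked lists of solutions and bounds on the number of clusters.

As Simpson and Campello point out, no extraction method can recover structure that is missing from the tree. This raises two questions. Can one tree contain a nearly optimal clustering for whichever objective and cluster count are chosen later? And how much more can local cuts achieve than horizontal ones? We answer both for centre-based objectives.

Let $X$ be a set of $n$ observations with a metric $d$, where observations may coincide. A norm on $\mathbb R^X$ is *symmetric* if it is invariant under permutations and sign changes. Such a norm is monotone in the absolute values of the coordinates. Examples are the $\ell_p$ norms and $\mathrm{Top}_\ell$, the sum of the $\ell$ largest absolute entries.

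The *cost* of a partition is the norm of the vector of distances from the observations to their cluster centres. Each centre is a member of its cluster, and the centres are chosen optimally. The least cost of a partition into at most $k$ clusters is
$$\mathrm{OPT}_k=\min_{S\subseteq X,\ |S|\le k}\big\|(d(x,S))_{x\in X}\big\| .$$

A *hierarchy* is a rooted tree of subsets of $X$. Its root is $X$, its leaves are singletons, and the children of each node partition that node. We compare three ways of extracting a partition.

- A *horizontal cut* is a member of a fixed chain of successively finer partitions.
- A *local cut* contains exactly one node on each root-to-leaf path. This is a valid clustering in the sense of [1], without noise.
- A *nested selection* is any set of nodes that includes the root. Each observation is assigned to the smallest selected node containing it.

Throughout, $1\le k\le n$, the approximation factor is $\alpha\ge 2$, and
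$$\Lambda=\frac{\log(n/k)}{\log\alpha}.$$

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a constant $c_\varepsilon$ with the following property. Given $X$ and $\alpha\ge c_\varepsilon$, one can compute in $O(n^3)$ time a binary hierarchy $\mathcal H$ and a chain of partitions such that, for every $k$ and every symmetric norm, cost at most $\alpha\,\mathrm{OPT}_k$ is achieved by each of the following:*

*(a) a local cut of $\mathcal H$ with at most $(1+\varepsilon)k\log_2(2+\Lambda)+c_\varepsilon k$ clusters;*

*(b) a nested selection of at most $(1+\varepsilon)k$ nodes of $\mathcal H$;*

*(c) a member of the chain with at most $(4\Lambda+5)k$ clusters.*

**Theorem 2.** *For every $\varepsilon\in(0,1/4)$ there is $c_\varepsilon$ such that, whenever $k,\Lambda\ge c_\varepsilon$, each of the following holds for some dataset of $n$ observations on the real line.*

*(a) For every hierarchy there is a symmetric norm under which every local cut of cost at most $\alpha\,\mathrm{OPT}_k$ has at least $(1-\varepsilon)k\log_2\Lambda$ clusters.*

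*(b) The same holds with an $\ell_p$ norm, $p<\infty$, and the bound $(1/4-\varepsilon)k\log_2\Lambda$.*

*(c) For every chain there is a symmetric norm under which every member of cost at most $\alpha\,\mathrm{OPT}_k$ has at least $k\Lambda/100$ clusters.*

**Theorem 3.** *For infinitely many $n$ there is a dataset on which, for every hierarchy, there are $k$ and a symmetric norm such that every nested selection of at most $k$ nodes has cost $\Omega(\sqrt{\log n/\log\log n})\cdot\mathrm{OPT}_k$.*

These results contribute the following.

- Theorems 1(a) and 2(a), the main result, determine the power of local cuts, including the leading constant.
- They give an exponential separation between the overheads of local and horizontal cuts, $\log_2\Lambda$ against $\Theta(\Lambda)$.
- On $\mathcal H$, the unmodified FOSC-X algorithm competes with *all* partitions of the data for every $\ell_p$ objective (Section 6). By Theorem 2(b), its cluster count has the best possible order.
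- Allowing selected nodes to be nested removes almost all of the overhead, and Theorem 3 shows that some must remain.

Section 2 discusses earlier work and Section 3 gives an example. Section 4 constructs the hierarchy, Section 5 proves the lower bounds, and Section 6 treats computation. Section 7 concludes.

## 2 Related Work

### 2.1 Hierarchies for one objective

When the objective is fixed in advance, horizontal cuts suffice. Dasgupta and Long [3] constructed a chain that is within a constant factor of optimal for $k$-centre at every $k$. Plaxton [4] and Lin et al. [5] did the same for $k$-median and $k$-means. Arutyunova and Röglin [6] found the best constants for the radius and diameter objectives. In these works the hierarchy depends on the objective.

Draganov et al. [7] solve many centre-based objectives exactly on a given ultrametric, with cost measured in that ultrametric. Random tree embeddings [8] relate tree distances to the original metric, losing a factor $O(\log n)$ in expectation for $k$-median.

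### 2.2 Many objectives at once

Kumar and Kleinberg [9] showed that one set of $O(k\log n)$ centres approximates all symmetric norms within a constant factor. A logarithmic overhead is needed for any single solution; see [9, 10] and the discussion in [11]. Golovin et al. [10] study the corresponding question for $\ell_p$ norms. Theorems 1(c) and 2(c) are versions of these facts for chains, and are included for comparison.

For a single norm given in advance, Chakrabarty and Swamy [12] obtain a constant-factor approximation, and Pulyassary and Swamy [11] obtain one with $O(k)$ centres by adaptive sampling. Portfolios [13] provide a list of solutions containing a good one for each norm, without requiring them to be cuts of one tree. We know of no earlier bounds on the number of clusters that local cuts of a single hierarchy need to serve all norms.

### 2.3 Techniques

Scanning balls in order of their mass goes back to Charikar et al. [14] and Mettu and Plaxton [15]. We also use heavy paths [16] and prefix codes for the integers [17]. The hub-and-satellite datasets of Section 5 are of the kind used in lower bounds for simultaneous approximation [9, 10]. The charging arguments in Lemmas 2 and 5, the rebalancing by density class, and the lower bound for arbitrary trees are, to our knowledge, new.

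## 3 Motivating Example

Place $\beta^{2(N-i)}$ observations at the point $\beta^i$, for $i=1,\dots,N$ and a large constant $\beta$. The first site is a heavy hub. The others are increasingly light and distant satellites, and $N=\Theta(\log n)$.

With $k=2$, the $k$-median objective separates the nearest satellite from the hub, while $k$-centre separates the farthest. Each satellite in between is the right second centre for some symmetric norm.

The finest horizontal cut that is ever used must serve all of these norms, so it has order $N$ clusters. Local cuts of the single-linkage tree do no better, because that tree removes the satellites one at a time from the outside. In a balanced tree over the sites, however, a local cut isolates any satellite with about $\log_2N$ clusters.

A good tree for local cuts therefore has to be balanced with respect to density as well as faithful to distance. The next section achieves both in an arbitrary metric.

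## 4 A Universal Hierarchy

We first build nested partitions at geometrically increasing scales. We then show that any set of centres can be imitated by a sequence of density thresholds. Finally, we rebalance the tree so that each such sequence corresponds to a small local cut.

Fix
$$\delta=\varepsilon/7,\quad L=\lceil 6/\delta\rceil,\quad A=4^{L+5},\quad b=\Big\lfloor\frac{\delta\alpha}{3A}\Big\rfloor,\quad D=1+\Big\lceil\frac{2b}{\delta}\Big\rceil .$$
We assume $\alpha\ge(6A/\delta)^2$. Then $b\ge\sqrt\alpha\ge2$ and $AD\le\alpha$.

For $j\in\mathbb Z$, let $r_j=4^j$, and let $m_j(x)$ be the number of observations in the closed ball $B(x,r_j)$.

### 4.1 Density-ordered partitions

We define a partition $\mathcal P_j$ of $X$ for every level $j\in\mathbb Z$, and call its members *cells*. A cell is always considered together with its level.

While $8r_j$ is below the smallest positive distance, the cells are the classes of coincident observations. To obtain $\mathcal P_j$ from $\mathcal P_{j-1}$, scan the observations in non-increasing order of $m_j$. If the scanned observation $x$ lies in a cell of $\mathcal P_{j-1}$ that is still unassigned, create a new cell. It is the union of all unassigned cells of $\mathcal P_{j-1}$ that meet $B(x,8r_j)$. These are its *children*, and $x$ is its *pivot*.

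This rule also reproduces the initial partitions, and $\mathcal P_j=\{X\}$ for large $j$.

**Lemma 1.** *Let $C\in\mathcal P_j$ have pivot $x$.*

*(i) $C\subseteq B(x,16r_j)$, so $C$ has diameter at most $32r_j$.*

*(ii) Every other pivot at level $j$ is farther than $8r_j$ from $x$.*

*(iii) $m_j(y)\le m_j(x)$ for all $y\in C$.*

*(iv) If $C'\in\mathcal P_j$ meets $B(x,8r_j)$ and has pivot $x'$, then $m_j(x')\ge m_j(x)$.*

*Proof.* By induction, the children of $C$ have diameter at most $32r_{j-1}=8r_j$, which gives (i). Once a pivot has been scanned, every observation within $8r_j$ of it is assigned. This gives (ii) and (iv). Every observation scanned before $x$ was assigned before $C$ was created, which gives (iii). ∎

### 4.2 Thresholds and covers

A *threshold sequence* is a non-increasing sequence $\theta=(\theta_j)_{j\in\mathbb Z}$ with values in $\{1,b,b^2,\dots\}\cup\{\infty\}$. We require $\theta_j=\infty$ for all small $j$ and $\theta_j\le n$ for all large $j$.

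An observation $x$ is *dense at level $j$* if $m_j(x)\ge\theta_j$. It is then dense at all higher levels. A cell of $\mathcal P_j$ is *active* if it contains an observation that is dense at level $j$. By Lemma 1(iii), this happens exactly when its pivot is dense.

A set $Y\subseteq X$ *covers* $\theta$ if, for every $j$, each observation that is dense at level $j$ lies within $2r_j$ of $Y$.

A cell boundary can separate a dense observation from the point of $Y$ that covers it. The next lemma shows that this happens only $O(|Y|)$ times in total, however many levels there are.

**Lemma 2.** *If $Y$ covers $\theta$, then at most $6|Y|$ active cells, over all levels, are disjoint from $Y$.*

*Proof.* For all small $j$, let $Y_j$ be one fixed maximal subset of $Y$ with positive pairwise distances. Thereafter, let $Y_j$ be a maximal subset of $Y_{j-1}$ with pairwise distances greater than $r_j$. Every point of $Y$ lies within $\sum_{i\le j}r_i=4r_j/3$ of $Y_j$.

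For each active $C\in\mathcal P_j$ we can therefore choose $y(C)\in Y_j$ within $4r_j$ of its pivot. By Lemma 1(ii), these points are distinct for distinct cells at level $j$.

Suppose that $C$ is active and disjoint from $Y$. Then $y(C)$ lies in another cell $C'\in\mathcal P_j$, which is active by Lemma 1(iv). By Lemma 1(i),
$$d\big(y(C),y(C')\big)\le16r_j+4r_j=20r_j .$$
Distinct points of $Y_{j+3}$ are more than $64r_j$ apart. So $y(C)$ and $y(C')$ do not both belong to $Y_{j+3}$.

Charge $C$ to $y(C)$ if $y(C)\notin Y_{j+3}$, and to $y(C')$ otherwise. At level $j$, a point receives at most one charge of the first kind. It also receives at most one of the second kind, since two would give distinct points of $Y_{j+3}$ within $40r_j$ of each other.

Level $j$ thus has at most $2|Y_j\setminus Y_{j+3}|$ active cells disjoint from $Y$. Each point of $Y$ belongs to $Y_j\setminus Y_{j+3}$ for at most three values of $j$. Summing over $j$ proves the lemma. ∎

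Define $\varphi_\theta(t)=\sup\{1/\theta_j:r_j<t\}$ for $t\in(0,\infty]$, and $\varphi_\theta(0)=0$. We set $d(x,\emptyset)=\infty$.

**Lemma 3.** *For every $S\subseteq X$, some set $Y$ covers $\theta$ and satisfies*
$$|Y|\le|S|+\sum_{x\in X}\varphi_\theta\big(d(x,S)\big).$$

*Proof.* Start with $Y=S$ and go through the levels upwards. At level $j$, repeatedly add to $Y$ an observation that is dense at that level and farther than $2r_j$ from the current $Y$. The final set covers $\theta$.

Associate the ball $B(y,r_j)$ with a point $y$ added at level $j$. These balls are pairwise disjoint. The ball of $y$ contains at least $\theta_j$ observations, each farther than $r_j$ from $S$. It therefore contributes at least $1$ to the sum. ∎

### 4.3 Spines and branches

Give each cell $C\in\mathcal P_j$ the *weight*
$$\mu(C)=\max_{x\in C}m_{j-L}(x).$$
Every cell designates one child of maximum weight as its *principal* child. A *spine* is a maximal sequence of cells in which each is the principal child of the next.

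The *root spine* contains $X$. Every other spine starts at a non-principal child, which we call a *branch*. There are fewer than $n$ branches. At low levels, each spine consists of one class of coincident observations, its *foot*. We fix one member of the foot as the *anchor* of the spine. The *class* of a branch $C$ is $\lfloor\log_b\mu(C)\rfloor$. None of these definitions involves $\theta$.

Given $\theta$, call $C\in\mathcal P_j$ *marked* if $\mu(C)\ge\theta_{j-L}$. The parent of a marked cell is marked. Let $\mathcal B(\theta)$ be the set of marked branches.

Order all branches once and for all by non-increasing level. Since the thresholds are non-increasing powers of $b$, we have:

> **(∗)** Within each class, the marked branches form an initial segment of this order.

**Lemma 4.** *(i) If $Y$ covers $\theta$, then $1+|\mathcal B(\theta)|\le(1+\delta)|Y|$.*

*(ii) For every integer $a\ge0$, at most $2n/b^a$ branches have class at least $a$.*

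*Proof.* (i) Take the lowest marked cell on the root spine, and on the spine of each marked branch. Such a cell has no marked child, because its principal child is unmarked and has the largest weight among its children. These $1+|\mathcal B(\theta)|$ cells are therefore pairwise disjoint, and at most $|Y|$ of them meet $Y$.

Each of the others, say at level $j$, contains an observation that is dense at level $j-L$. The cells containing that observation at levels $j-L,\dots,j$ are active and disjoint from $Y$. By Lemma 2, there are at most $6|Y|/(L+1)\le\delta|Y|$ such lowest marked cells.

(ii) We may assume $b^a\le n$. Let $\theta_j=b^a$ for $j\ge j_0$ and $\theta_j=\infty$ otherwise. If $j_0$ is small enough, every branch of class at least $a$ is marked. Lemma 3 with $S=\emptyset$ gives a cover of size at most $n/b^a$. Now apply (i). ∎

### 4.4 Fitting thresholds to a solution

Let $S\subseteq X$ with $1\le|S|\le k$. Let $v\in\mathbb R^X$ have positive entries with $v_x\ge d(x,S)$. Write $U_j=|\{x:v_x>r_j\}|$.

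**Lemma 5.** *There is a threshold sequence $\theta$ such that*

*(i) $\sum_x\varphi_\theta(v_x)\le\delta k$;*

*(ii) for every $j$, at most $DU_j$ observations are not dense at level $j+1$.*

*Proof.* Assign each observation to a nearest point of $S$. Let $w_j(s)$ be the number of observations $x$ assigned to $s$ with $v_x\le r_j$. This number is non-decreasing in $j$.

Let $t_j$ be the largest $t\in\{1,b,b^2,\dots\}\cup\{\infty\}$ satisfying
$$\sum_{s:\,w_j(s)<t}w_j(s)\le(D-1)U_j,\tag{1}$$
and put $\theta_j=\min_{i\le j}t_i$. If $r_j<\min_xv_x$, then $t_j=\infty$. If $r_j\ge\max_xv_x$, then $U_j=0$ and $t_j\le n$. So $\theta$ is a threshold sequence.

For (ii), let $x$ be assigned to $s$, with $v_x\le r_j$. All observations counted by $w_j(s)$ lie within $2r_j\le r_{j+1}$ of $x$. Hence $x$ is dense at level $j+1$ unless $w_j(s)<\theta_j\le t_j$. By (1), there are at most $(D-1)U_j$ such exceptions. Adding the $U_j$ observations with $v_x>r_j$ proves (ii).

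For (i), call $j$ a *drop* if $\theta_j<\theta_{j-1}$. Then
$$\sum_x\varphi_\theta(v_x)=\sum_jU_j\Big(\frac1{\theta_j}-\frac1{\theta_{j-1}}\Big)\le\sum_{j\text{ drop}}\frac{U_j}{\theta_j}.$$
At a drop, $\theta_j=t_j$ is finite, so (1) fails for $t=b\theta_j$. This gives
$$(D-1)\sum_{j\text{ drop}}\frac{U_j}{\theta_j}\le\sum_{s\in S}\ \sum_{\substack{j\text{ drop}\\ w_j(s)<b\theta_j}}\frac{w_j(s)}{\theta_j}.$$

Fix $s$. The non-zero ratios $w_j(s)/\theta_j$ grow by a factor of at least $b$ from one drop to the next. Those below $b$ therefore sum to at most $2b$. The right-hand side is thus at most $2bk$, and (i) follows from $D-1\ge2b/\delta$. ∎

For a set $\mathcal B$ of branches, let $z(\mathcal B)$ be the partition that assigns each observation to the smallest member of $\mathcal B\cup\{X\}$ containing it. Each cluster of $z(\mathcal B)$ contains the anchor of the corresponding spine. Enlarging $\mathcal B$ refines $z(\mathcal B)$.

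**Lemma 6.** *The sequence $\theta$ of Lemma 5 satisfies $1+|\mathcal B(\theta)|\le(1+\delta)^2k$. Moreover, every partition that refines $z(\mathcal B(\theta))$ has cost at most $\alpha\|v\|$ under every symmetric norm.*

*Proof.* Lemmas 3 and 5(i) give a cover of size at most $(1+\delta)k$. The first claim then follows from Lemma 4(i).

Suppose that $x$ is dense at level $j+1$. Its cell at level $j+1+L$ is then marked. Let $C$ be the lowest marked cell containing $x$. The spine through $C$ is the root spine or starts at a marked branch, and no marked branch below $C$ contains $x$. So $x$ belongs to the cluster of $z(\mathcal B(\theta))$ corresponding to this spine. The anchor of the spine lies in $C$, and hence within $32r_{j+1+L}$ of $x$.

In a refinement of $z(\mathcal B(\theta))$, choose as the centre of each cluster its member nearest to the relevant anchor. Let $e_x$ be the distance from $x$ to its centre. It is at most twice the distance from $x$ to the anchor. Thus $e_x\le4^{L+4}r_j$ whenever $x$ is dense at level $j+1$.

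Given $r>0$, choose $j$ with $r_{j-1}<r\le r_j$. Lemma 5(ii) gives
$$|\{x:e_x>Ar\}|\le D\,|\{x:v_x>r\}|.\tag{2}$$

Write $e_{(1)}\ge e_{(2)}\ge\cdots$ and $v_{(1)}\ge v_{(2)}\ge\cdots$ for the sorted entries. Taking $r=v_{(t)}$ in (2) shows that $e_{(i)}\le Av_{(t)}$ for all $i>D(t-1)$. Split $e$ into $D$ vectors according to rank modulo $D$. After a permutation, each is bounded coordinatewise by $Av$. Hence $\|e\|\le AD\|v\|\le\alpha\|v\|$. ∎

### 4.5 Rebalancing by density class

Put
$$\lambda(a)=(1+\delta)\log_2(a+2),\qquad h(a)=\lceil\lambda(a)+\log_2(2/\delta)\rceil .$$
Since $\sum_{a\ge0}(a+2)^{-1-\delta}\le1/\delta$, we have $\sum_{a\geq0}2^{-h(a)}\le1/2$. By Kraft's inequality, there is a binary *code tree* with one special leaf at depth $1$ and, for each $a\ge0$, a leaf at depth $h(a)$.

The set at the top of a spine is the disjoint union of its foot and the branches that *hang from* the spine, meaning the non-principal children of its cells. Starting with the root spine, we build $\mathcal H$ recursively.

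1. Group the branches hanging from the spine by class.
2. Place the foot at the special leaf of the code tree, and the group of class $a$ at leaf $a$. Delete empty nodes and contract nodes with one child. The remaining internal nodes are *code nodes*.
3. Within each group, split off the branches one at a time, in the order fixed in Section 4.3. The internal nodes created here are *peeling nodes*.
4. Split the foot into singletons by any binary tree.
5. Expand each branch in the same way, using its own spine.

The result is a binary hierarchy in which every branch is a node. It depends on neither $k$ nor the norm.

### 4.6 Correctness

*Proof of Theorem 1.* Fix $k$ and a symmetric norm, and let $S$ be optimal. Apply Lemmas 5 and 6 with $v_x=\max\{d(x,S),\eta\}$, and let $\eta\to0$. There are only finitely many sets of branches, so one set $\mathcal B=\mathcal B(\theta)$ occurs for arbitrarily small $\eta$. It satisfies $1+|\mathcal B|\le(1+\delta)^2k$, and every refinement of $z(\mathcal B)$ has cost at most $\alpha\,\mathrm{OPT}_k$.

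Since $\mathcal B\cup\{X\}$ is a nested selection and $(1+\delta)^3\le1+\varepsilon$, part (b) follows.

For the other two parts, put $a_0=\lceil\log_b(n/k)\rceil\le2\Lambda+1$. By Lemma 4(ii), for every $i\ge0$,
$$\text{at most }2k\cdot2^{-i}\text{ branches have class at least }a_0+i.\tag{3}$$

*Part (a).* Split exactly those nodes of $\mathcal H$ that properly contain a marked branch. This defines a local cut. Each of its clusters is either contained in or disjoint from each marked branch, so the cut refines $z(\mathcal B)$. Its number of clusters is one more than the number of split nodes.

Every split node is a code node or a peeling node of some spine. Since ancestors of marked cells are marked, it contains a marked branch hanging from that same spine. Charge a split code node to any such branch. For a split peeling node, (∗) shows that the branch it splits off is marked, and we charge the node to that branch. A marked branch of class $a$ receives at most $h(a)+1$ charges.

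We have $\lambda(a+1)-\lambda(a)\le1$. By (3), the sum of $\lambda(a)$ over the marked branches is therefore at most
$$|\mathcal B|\,\lambda(a_0)+\sum_{i\ge1}2k\cdot2^{-i}\le(1+\delta)^3k\big(1+\log_2(2+\Lambda)\big)+2k .$$
Finally, $h(a)+1\le\lambda(a)+\log_2(2/\delta)+2$. So the cut has at most $(1+\varepsilon)k\log_2(2+\Lambda)+O(k\log(2/\delta))$ clusters.

*Part (c).* Let $\mathcal B_k$ consist of the first $2k$ branches of every class. The partitions $z(\mathcal B_k)$ form a chain as $k$ increases. Since $|\mathcal B|\le2k$, property (∗) gives $\mathcal B\subseteq\mathcal B_k$, so $z(\mathcal B_k)$ refines $z(\mathcal B)$. By (3), it has at most $1+2ka_0+2k\le(4\Lambda+5)k$ clusters.

The running time is established in Section 6. ∎

## 5 Lower Bounds

### 5.1 Hubs and satellites

Take $Q$ copies of a configuration of $N\ge2$ sites on the real line. Site $i$ of copy $q$ lies at $qW+R_i$ and carries $n_i$ coincident observations, where
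$$R_{i+1}\ge3R_i>0,\qquad n_i\ge2n_{i+1}.$$
Any further observations needed to reach a total of $n$ are placed at site $1$ of copy $1$. We choose the spacing $W$ last. It is so large that, for each of the finitely many norms used below, no partition of cost at most $\alpha\,\mathrm{OPT}_k$ has a cluster meeting two copies.

A partition is *$\gamma$-accurate at $i$* if, for some choice of centres, at most $\gamma Qn_i$ observations are at distance $R_i/3$ or more from their centre.

A hierarchy may divide the observations at one site among many nodes. To handle this, choose a *representative* $x_{q,i}$ uniformly at random from the $n_i$ observations at each site. Call $(q,i)$ *spoiled* by a partition if $x_{q,i}$ shares a cluster with some $x_{q,j}$, $j<i$.

In that case, one of the two representatives is at distance at least $R_i/3$ from the centre. So, for a partition that is $\gamma$-accurate at $i$,
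$$\mathbb E\,|\{q:(q,i)\text{ is spoiled}\}|\le\sum_{j\le i}\frac{\gamma Qn_i}{n_j}\le2\gamma Q.\tag{4}$$

**Lemma 7.** *Let $1\le g\le N$ and $0<\delta<1$, and fix a hierarchy. Suppose that for every $I\subseteq\{1,\dots,N\}$ of size $g$ there is a local cut $z_I$ with at most $K$ clusters that keeps the copies apart and is $(1/N)$-accurate at every $i\in I$. Then*
$$K\ge Qg\Big[(1-\delta)\log_2\frac{\delta N}{4g}-2\Big].$$

*Proof.* Refining the hierarchy preserves its local cuts, so assume that it is binary. Restrict it to the $T=QN$ representatives, deleting empty nodes and contracting nodes with one child.

Choose $I$ uniformly at random, independently of the representatives, and restrict $z_I$ to the representatives. In every copy $q$ with a spoiled pair $(q,i)$, $i\in I$, break all clusters into singletons. Call the resulting local cut $z$. By (4),
$$\mathbb E|z|\le K+N\cdot g\cdot\frac{2Q}{N}=K+2Qg.\tag{5}$$

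Every cluster of $z$ lies within one copy. For $i\in I$, the representative $x_{q,i}$ has the smallest site index in its cluster.

Now condition on the representatives, and consider a node with $s$ leaves. If it meets two copies, it is split, meaning that it lies strictly above the cut $z$. Otherwise, its leaves have $s$ distinct indices, and it is split whenever $I$ contains one of the $s-1$ largest. With $\rho=g/N$, the node is in either case split with probability at least $1-(1-\rho)^{s-1}$.

Call a node *small* if $\rho(s-1)\le\delta$, and *large* otherwise. The probability above is at least $(1-\delta)\rho(s-1)$ for a small node. It is at least $1-e^{-\delta}\ge\delta/2$ for a large node.

Let the maximal small nodes have sizes $s_1,\dots,s_t$, which sum to $T$. There are $t-1$ large nodes. In a binary tree with $s_i$ leaves, the leaf depths sum to at least $s_i\log_2s_i$. Hence the sum of $s-1$ over its internal nodes is at least $s_i(\log_2s_i-1)$. By convexity, with $y=T/t$, the conditional expectation of $|z|$ is at least
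$$1+\frac{(t-1)\delta}2+(1-\delta)\rho\sum_is_i(\log_2s_i-1)\ \ge\ \frac{t\delta}2+(1-\delta)\rho T(\log_2y-1).$$

Put $y_0=\delta/(2\rho)$. Then
$$\frac{t\delta}2=\rho T\,\frac{y_0}{y}\ge(1-\delta)\rho T\log_2\frac{y_0}{y}.$$
Since $\rho T=Qg$, we obtain $\mathbb E|z|\ge(1-\delta)Qg(\log_2y_0-1)$. Together with (5), this proves the lemma. ∎

### 5.2 Local and horizontal cuts

*Proof of Theorem 2.* Below, $\delta$ is small in terms of $\varepsilon$, and $k$ and $\Lambda$ are large in terms of $\delta$.

*Part (a).* Set
$$g=\lceil1/\delta\rceil,\quad Q=\Big\lfloor\frac{k}{g+1}\Big\rfloor,\quad\beta=\lceil9\alpha\Lambda\rceil,\quad N=\Big\lfloor\frac{\log(n/k)}{2\log\beta}\Big\rfloor,$$
and let $R_i=\beta^i$ and $n_i=\beta^{2(N-i)}$. This uses at most $k\beta^{2N}\le n$ observations. Also, $N\le\Lambda$ and $N=\Omega(\Lambda/\log\Lambda)$, uniformly in $\alpha\ge2$.

For a set $I$ of $g$ indices, define the symmetric norm
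$$\|v\|_I=\max_{i\in I}\frac{\mathrm{Top}_{Qn_i}(v)}{Qn_iR_i}.$$
Place centres at the sites $\{1\}\cup I$ of every copy, using at most $k$ centres. An observation at any other site $j$ is within $R_j$ of a centre. For $i\in I$, the $Qn_i$ largest distances therefore sum to at most
$$Qn_iR_i/\beta+\sum_{j>i}Qn_jR_j\le\frac3\beta\,Qn_iR_i .$$
Thus $\mathrm{OPT}_k\le3/\beta$.

Consider a partition of cost at most $3\alpha/\beta$, and let $i\in I$. If $u$ observations are at distance at least $R_i/3$ from their centre, then $\min\{u,Qn_i\}\le(9\alpha/\beta)Qn_i$. Since $9\alpha/\beta\le1/N<1$, the partition is $(9\alpha/\beta)$-accurate at $i$, and in particular $(1/N)$-accurate.

By Lemma 7, for some $I$ every local cut of cost at most $\alpha\,\mathrm{OPT}_k$ has at least
$$Qg\Big[(1-\delta)\log_2\frac{\delta N}{4g}-2\Big]$$
clusters. We have $Qg\ge(1-2\delta)k$ and $\log_2N=(1-o(1))\log_2\Lambda$. This proves (a).

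*Part (b).* Keep $\beta$, and take $g=1$ and $Q=\lfloor k/2\rfloor$. Set
$$M=N+1=\Big\lfloor\sqrt{\frac{\log(n/k)}{2\log\beta}}\Big\rfloor,\qquad n_j=\beta^{2M(M-j)},\qquad R_j=\beta^{-(M-j)^2}.$$
Again at most $n$ observations are used, and $N\le\Lambda$. For $I=\{i\}$, use the $\ell_p$ norm with $p=M/(M-i)$. Then
$$n_j^{1/p}R_j=\beta^{(M-i)^2-(j-i)^2}.$$
Placing centres at sites $1$ and $i$ of every copy gives, by the triangle inequality,
$$\mathrm{OPT}_k\le\sum_{j\ne i}(Qn_j)^{1/p}R_j\le\frac3\beta\,(Qn_i)^{1/p}R_i .$$

A partition of cost at most $\alpha\,\mathrm{OPT}_k$ thus has at most $(9\alpha/\beta)^pQn_i\le Qn_i/N$ observations at distance $R_i/3$ or more from their centre. Lemma 7 applies with $\log_2N=(1/2-o(1))\log_2\Lambda$, which proves (b).

*Part (c).* Use the construction of (a) with $g=1$, $Q=\lfloor k/2\rfloor$ and $\beta=\lceil36\alpha\rceil$. Then $N\ge\Lambda/13-1$. As in (a), a partition of cost at most $\alpha\,\mathrm{OPT}_k$ under $\|\cdot\|_{\{i\}}$ is $(1/4)$-accurate at $i$.

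Suppose that a chain contains, for every $i$, such a partition with at most $K$ clusters. The finest of these refines all the others. By (4), it spoils at most $QN/2$ pairs in expectation. The representatives of unspoiled pairs lie in distinct clusters. Hence $K\ge QN/2\ge k\Lambda/100$. ∎

### 5.3 Nested selections with exactly $k$ clusters

*Proof of Theorem 3.* For an integer $T\ge3$, put $N=T^2$, $Q=NT$ and $W=2QN$. Take sites $(s,i)$ with $1\le s\le Q$ and $1\le i\le N$, at distances
$$d\big((s,i),(s',i')\big)=|i-i'|+T\cdot\mathbf 1[s\ne s'].$$
Site $(s,i)$ carries $W^{2i}$ observations, so $n=T^{O(T^2)}$. It suffices to show that no hierarchy achieves the factor $T/5$ for all $k$ and all symmetric norms. Suppose that one does.

Under $\ell_\infty$ we have $\mathrm{OPT}_T\le2T$. So there is a nested selection $Z$ of at most $T$ nodes whose clusters have diameter at most $4T^2/5<N-1$.

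Next, for $1\le i<N$, take $k=Q(N-i)$, $\ell=W^{2i-1}$ and
$$\|v\|=\max\Big\{\frac{\mathrm{Top}_\ell(v)}{\ell},\ \frac{\|v\|_1}{QW^{2i}}\Big\}.$$
Place centres at all sites of index greater than $i$. Observations of index $i$ are then at distance $1$. The distances of those of smaller index sum to at most $2QNW^{2i-2}=\ell$. Thus $\mathrm{OPT}_k\le2$, and some nested selection $Z_i$ of at most $k$ nodes has cost less than $T$.

In $Z_i$, fewer than $TQW^{2i}<W^{2i+2}$ observations are at positive distance from their centre. So each site of index greater than $i$ holds exactly one centre, and there are no other centres. Also, fewer than $\ell$ observations are at distance $T$ or more from their centre.

Choose random representatives $x_{s,i}$. Since $N(TQ/W^2+1/W)<1$, a union bound gives a choice with the following two properties for every $i<N$:

- each representative of index greater than $i$ is at distance $0$ from its centre in $Z_i$;
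- each representative of index $i$ is at distance less than $T$ from its centre in $Z_i$.

For each $s$, let $i(s)$ be the largest index $i$ such that $x_{s,i}$ shares a cluster of $Z$ with $x_{s,1}$. The diameter bound gives $i(s)<N$. So some value $i$ equals $i(s)$ for at least $T$ values of $s$.

For each such $s$, the cluster of $x_{s,i}$ in $Z_i$ has its centre at a site $(s,j)$ with $j>i$. It therefore contains $x_{s,j}$, which $Z$ separates from $x_{s,i}$. We have found $T$ distinct clusters of $Z_i$ that each contain a pair separated by $Z$.

Now add the at most $T-1$ non-root nodes of $Z$ to $Z_i$, one at a time. Each addition splits at most one cluster, yet the final selection separates every pair that $Z$ separates. This is a contradiction. ∎

## 6 Computational Complexity

### 6.1 Building the hierarchy

Processing one level, including the weights of its cells, takes $O(n^2)$ time. The partition changes at fewer than $n$ levels, and the others can be skipped as follows.

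Let $\Delta$ be the smallest distance between two current cells. Nothing changes while $8r_j<\Delta$. Once $8r_j\ge\Delta$, a merge occurs at level $j$ or $j+1$. Otherwise two of the current cells, whose union has diameter at most $24r_j<8r_{j+1}$, would both contain pivots at level $j+1$, contrary to Lemma 1(ii).

So $O(n)$ levels are processed. The branches, $\mathcal H$ and the chain are obtained in $O(n^3)$ time overall.

### 6.2 Extracting a clustering

For an $\ell_p$ objective with $p<\infty$, the quality measure
$$q(C)=-\min_{c\in C}\sum_{x\in C}d(x,c)^p$$
is local and additive. FOSC-X returns a local cut of maximum total quality among those with at most $k_{\max}$ clusters [1]. Set $k_{\max}$ to the bound in Theorem 1(a). The top-ranked solution on $\mathcal H$ then has cost at most $\alpha\,\mathrm{OPT}_k$.

A general symmetric norm need not be additive, but an evaluation oracle suffices. If $\mathrm{OPT}_k=0$, return the classes of coincident observations, which form a local cut. Otherwise, let $S$ be optimal and put $R=\max_xd(x,S)$. The vector $v_x=\max\{d(x,S),R/n\}$ has norm at most $2\,\mathrm{OPT}_k$.

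For this $v$, the sequence of Lemma 5 is infinite when $r_j<R/n$ and constant when $r_j\ge R$. Given $R$, it is therefore a monotone sequence of $O(\log n)$ terms taking $O(\log n)$ possible values. There are $n^{O(1)}$ such sequences and $O(n^2)$ possible values of $R$.

Enumerate them all, form the cuts of Section 4.6 with the centres of Lemma 6, and return the cheapest one that meets the bound on the cluster count. This finds a local cut of cost at most $2\alpha\,\mathrm{OPT}_k$ in polynomial time.

## 7 Conclusions

For centre-based objectives, a single hierarchy can be built before the objective and the number of clusters are chosen, with a constant loss in cost. The price is a larger number of clusters, by a factor $\Theta(\Lambda)$ for horizontal cuts, $(1+o(1))\log_2\Lambda$ for local cuts, and $1+\varepsilon$ for nested selections. This gives a worst-case justification for non-horizontal extraction, and suggests nested selections as a useful extension of FOSC-type frameworks.

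The approximation constant in our proof is $2^{O(1/\varepsilon)}$ and has not been optimised, so the results are asymptotic. They do not cover density-based criteria such as Excess of Mass. For $\ell_p$ objectives alone, the leading constant is only known to lie between $1/4$ and $1$. It also remains open whether a hierarchy with these guarantees can be built in near-linear time for Euclidean data.
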